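\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\i{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Limit Theorem for a Frequency-Domain
Nonstationarity Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long memory and nonstationarity can be separated by comparing the periodogram
of a sample with the average of its periodograms over many epochs. A theorem of
Ould Haye and Philippe states that the resulting statistic converges to a
weighted sum of independent $\chi^2$ variables for every memory parameter
$d\in(-1/2,3/2)$. We give a short, self-contained proof. It rests on one
deterministic fact: the rescaled coefficients of a discrete Fourier transform,
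viewed as a linear form in the innovations, converge in $L^2(\R)$. The limits
of the numerator and of the denominator both follow, by the same argument for
stationary processes, integrated processes and the boundary $d=1/2$. The
innovations need only have a finite variance.
\end{abstract}

\section{Introduction}

A stationary series with long memory and an integrated series look alike at low
frequencies, and a test that separates them has to work near the value $d=1/2$
of the memory parameter. \citet{OP25} address the problem
\[
H_0:\ \tfrac12\le d<\tfrac32\quad(X_t\text{ is }I(1)),
\qquad
H_1:\ -\tfrac12<d<\tfrac12\quad(X_t\text{ is }I(0)),
\]
with a statistic that \citet{GOP} had introduced for $d=0$. Their test is
justified by one limit theorem, their Theorem~1, which is the subject of this
note.

The statistic is defined as follows. Cut $X_1,\ldots,X_n$ into $m$ consecutive
epochs of length $\ell$, so that $n=m\ell$, and fix an integer $s\ge1$. For
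$j=1,\ldots,s$, put $\lambda_j=2\pi j/n$, $\lambda_j'=2\pi j/\ell$ and
\[
I_n(\lambda_j)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{\i t\lambda_j}\Big|^2,
\qquad
I_{n,h}(\lambda_j')=\frac1{2\pi\ell}
\Big|\sum_{t=(h-1)\ell+1}^{h\ell}X_te^{\i t\lambda_j'}\Big|^2 .
\]
Then
\begin{equation}\label{stat}
Q_{n,m}(s,d)=m^{-2d}\sum_{j=1}^s
\frac{I_n(\lambda_j)}{\frac1m\sum_{h=1}^mI_{n,h}(\lambda_j')} .
\end{equation}
Both $m$ and $\ell$ tend to infinity with $n$, at arbitrary rates.

Periodograms at fixed Fourier frequencies were studied under assumptions on the
spectral density by \citet{HB} and \citet{TH}, and beyond the stationary range
by \citet{HR}. \citet{RMSF} showed that, under long memory, Fourier transforms
over different epochs stay correlated as $\ell\to\infty$. The proof of
\citet{OP25} treats the numerator of \eqref{stat} separately for $d<1/2$,
$d=1/2$ and $d>1/2$. It uses the asymptotic variance of partial sums, which is
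logarithmic at the boundary, and central limit theorems from \citet{GKS}. The
denominator is handled by fourth-order calculations, one step of which fails
(see Remark~\ref{gap}). The later paper \citet{OP26} returns to the Gaussian
limit of the Fourier transforms and applies it to a different statistic,
without epochs.

Our proof needs no asymptotics for autocovariances, spectral densities or
variances of partial sums, and no fourth moments. Its starting point is that,
after one summation in the $I(0)$ case and two in the $I(1)$ case, the
moving-average coefficients behave like a constant times $k^d$, whatever the
value of $d$. This gives the $L^2$ convergence of the coefficients of the
Fourier transforms, and $L^2$ convergence gives the two things that
\eqref{stat} requires. No single innovation matters, so the numerator obeys
Lindeberg's theorem. Innovations from many epochs ago matter little, so the
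denominator obeys a law of large numbers. The value $d=1/2$ is singled out only
when the limiting covariance is written as a double integral.

The tools are classical. Deducing a Gaussian limit from the $L^2$ convergence
of rescaled coefficients is Surgailis's method of discrete stochastic integrals
\citep[Proposition~14.3.2]{GKS}; we reprove the easy case that we need. The
kernel in the proof of Lemma~\ref{gram} is that of \citet{MVN}, and
approximation by finitely dependent variables is a standard device. Summation
by parts, and polarization against weights of sum zero, also appear in
\citet{OP25}. The contribution here is a single convergence statement,
Lemma~\ref{kernel}, which covers the whole range of $d$ and controls both parts
of the ratio.

Section~\ref{main} states the theorem and reduces it to four lemmas.
Section~\ref{test} records what it implies for the test. The lemmas are proved
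in Section~\ref{proofs}.

\section{Main Results}\label{main}

Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d.\ with mean zero and variance
$\sigma^2\in(0,\infty)$. A process $Y_t=\sum_{j\ge0}a_j\epsilon_{t-j}$ is called
$I(0)$ with memory parameter $\theta\in[-1/2,1/2)$ if, for some $c\neq0$,
\begin{equation}\label{coef}
\begin{cases}
\sum_j|a_j|<\infty\ \text{ and }\ \sum_ja_j\neq0,&\text{if }\theta=0,\\[2pt]
a_j\sim c\,j^{\theta-1},&\text{if }\theta>0,\\[2pt]
a_j\sim c\,j^{\theta-1}\ \text{ and }\ \sum_ja_j=0,&\text{if }\theta<0.
\end{cases}
\end{equation}
A process $(X_t)$ is $I(1)$ with memory parameter $d\in[1/2,3/2)$ if
$Y_t=X_t-X_{t-1}$ is $I(0)$ with memory parameter $\theta=d-1$. When $(X_t)$
itself is $I(0)$, we write $Y=X$ and $\theta=d$.

For $d\ge1/2$, let $L_d(v)=-\log|v|$ if $d=1/2$ and $L_d(v)=-|v|^{2d-1}$
otherwise. For $i,j=1,\ldots,s$, define
\begin{align*}
\Sigma^{(c)}_{ij}&=
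\begin{cases}
\displaystyle-A_{ij}-2\pi^2ij\int_{[0,1]^2}\sin(2\pi iy)\sin(2\pi jz)\,
|y-z|^{2d+1}\,dy\,dz,&\text{if }d<\frac12,\\[10pt]
\displaystyle\int_{[0,1]^2}\cos(2\pi iy)\cos(2\pi jz)\,L_d(y-z)\,dy\,dz,
&\text{if }d\ge\frac12,
\end{cases}\\[6pt]
\Sigma^{(s)}_{ij}&=
\begin{cases}
\displaystyle-2\pi^2ij\int_{[0,1]^2}\cos(2\pi iy)\cos(2\pi jz)\,
|y-z|^{2d+1}\,dy\,dz,&\text{if }d<\frac12,\\[10pt]
\displaystyle\int_{[0,1]^2}\sin(2\pi iy)\sin(2\pi jz)\,L_d(y-z)\,dy\,dz,
&\text{if }d\ge\frac12,
\end{cases}
\end{align*}
where
$A_{ij}=1-(2d+1)\int_0^1y^{2d}\big(\cos(2\pi iy)+\cos(2\pi jy)\big)\,dy$.
Let
\[
\Sigma(d)=\begin{pmatrix}\Sigma^{(c)}&0\\0&\Sigma^{(s)}\end{pmatrix},
\]
and let $D$ be the $2s\times2s$ diagonal matrix with
$D_{jj}=D_{s+j,s+j}=\Sigma^{(c)}_{jj}+\Sigma^{(s)}_{jj}$.

\begin{thm}\label{Th1}
Suppose that $(X_t)$ is $I(0)$ or $I(1)$ with memory parameter
$d\in(-1/2,3/2)$. Then $\Sigma(d)$ is positive definite and, as
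$m,\ell\to\infty$,
\[
Q_{n,m}(s,d)\overset{\mathcal D}{\longrightarrow}
Q(s,d)=\sum_{i=1}^{2s}\zeta_i(d)\,Q_i ,
\]
where $\zeta_1(d),\ldots,\zeta_{2s}(d)$ are the eigenvalues of
$\Sigma(d)D^{-1}$ and $Q_1,\ldots,Q_{2s}$ are independent $\chi^2(1)$
variables.
\end{thm}

\begin{rem}
This contains Theorem~1 of \citet{OP25}. They assume in addition that
$\E\epsilon_0^4<\infty$ and, for $\theta<0$, that
$a_j=cj^{\theta-1}(1+O(j^{-1}))$. Their matrix is ours multiplied by a scalar,
which in their notation is $\delta(d)$, $\delta(-1/2)/2$ or $-\delta(d-1)/2$
according as $d<1/2$, $d=1/2$ or $d>1/2$. A scalar of either sign cancels in
$\Sigma(d)D^{-1}$, so the weights are the same.
\end{rem}

\begin{proof}
Put $b_k=a_k$ in the $I(0)$ case and $b_k=a_0+\cdots+a_k$ in the $I(1)$ case,
and let $B_k=b_0+\cdots+b_k$. All three sequences are zero for $k<0$. By
\eqref{coef}, $a_0+\cdots+a_k$ is equivalent to a nonzero multiple of
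$k^\theta$; for $\theta<0$, write it as $-\sum_{j>k}a_j$. Summing once more in
the $I(1)$ case, we get in all cases
\begin{equation}\label{B}
B_k\sim\kappa\,k^d,\qquad\kappa\neq0 .
\end{equation}
The statistic is invariant under scaling of $X$, so we assume from now on that
$\sigma=\kappa=1$.

Let $\phi_j(y)=\cos(2\pi jy)$ and $\phi_{s+j}(y)=\sin(2\pi jy)$ for
$j=1,\ldots,s$, and let $\mathcal T$ be their real linear span. For
$\phi\in\mathcal T$, $N>s$ and $h\ge1$, set
\[
Z_{N,h}(\phi)=N^{-1/2-d}\sum_{t=1}^N\phi(t/N)\,X_{(h-1)N+t}.
\]
Since $n=m\ell$, the powers of $m$ cancel and
\begin{equation}\label{ratio}
Q_{n,m}(s,d)=\sum_{j=1}^s
\frac{Z_{n,1}(\phi_j)^2+Z_{n,1}(\phi_{s+j})^2}
{\frac1m\sum_{h=1}^m\big(Z_{\ell,h}(\phi_j)^2+Z_{\ell,h}(\phi_{s+j})^2\big)} .
\end{equation}
Each $Z_{N,h}(\phi)$ is a linear form in the innovations:
\begin{equation}\label{linear}
Z_{N,h}(\phi)=\sum_{u\le N}\frac{g_{N,\phi}(u/N)}{\sqrt N}\,\epsilon_{(h-1)N+u},
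\qquad
g_{N,\phi}(x)=N^{-d}\sum_{t=1}^N\phi(t/N)\,b_{t-\lceil Nx\rceil}.
\end{equation}
In the $I(0)$ case this is immediate. In the $I(1)$ case it follows from
$X_{p+t}-X_p=\sum_u(b_{t-u}-b_{-u})\epsilon_{p+u}$ with $p=(h-1)N$, because
$\sum_{t=1}^N\phi(t/N)=0$ removes both $X_p$ and $b_{-u}$.

The four lemmas below identify the limit of $g_{N,\phi}$ and draw the
consequences. By Lemmas \ref{gram} and \ref{clt} and the Cram\'er--Wold device,
the vector $(Z_{n,1}(\phi_i))_{i\le2s}$ converges in law to
$\sqrt\tau\,\Sigma(d)^{1/2}W$, where $\tau>0$ is a constant and $W$ is standard
normal in $\R^{2s}$. By Lemmas \ref{gram} and \ref{lln}, the $j$th denominator
in \eqref{ratio} converges in probability to $\tau D_{jj}>0$. Slutsky's theorem
gives
\[
Q_{n,m}(s,d)\overset{\mathcal D}{\longrightarrow}
W'\,\Sigma(d)^{1/2}D^{-1}\Sigma(d)^{1/2}\,W .
\]
The matrix of this quadratic form is symmetric and similar to
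$\Sigma(d)D^{-1}$. Diagonalizing it in an orthonormal basis proves the theorem.
\end{proof}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2(\R)$. For any exponent $\gamma$, the symbol $v_+^\gamma$ means
$v^\gamma$ if $v>0$ and $0$ otherwise. With $\delta_y$ the unit mass at $y$,
define a signed measure on $[0,1]$, of total mass zero, and a function on $\R$
by
\begin{equation}\label{g}
\mu_\phi(dy)=\phi(1)\,\delta_1(dy)-\phi(0)\,\delta_0(dy)-\phi'(y)\,dy,
\qquad
g_\phi(x)=\int(y-x)_+^d\,\mu_\phi(dy).
\end{equation}

\begin{lem}\label{kernel}
For $\phi\in\mathcal T$, we have $g_\phi\in L^2(\R)$ and
$\|g_{N,\phi}-g_\phi\|\to0$ as $N\to\infty$.
\end{lem}

\begin{lem}\label{gram}
The matrix $(\langle g_{\phi_i},g_{\phi_j}\rangle)_{i,j\le2s}$ is positive
definite and equals $\tau\Sigma(d)$ for some $\tau>0$.
\end{lem}

\begin{lem}\label{clt}
For $\phi\in\mathcal T$, we have
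$Z_{N,1}(\phi)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\|g_\phi\|^2)$
as $N\to\infty$.
\end{lem}

\begin{lem}\label{lln}
For $\phi\in\mathcal T$, we have
$\frac1m\sum_{h=1}^mZ_{\ell,h}(\phi)^2\to\|g_\phi\|^2$ in $L^1$ as
$m,\ell\to\infty$.
\end{lem}

\section{Testing Procedure}\label{test}

The test of \citet{OP25} rejects $H_0$ when $Q_{n,m}(s,1/2)<q_\alpha$, where
$q_\alpha$ is the quantile of order $\alpha\in(0,1)$ of $Q(s,1/2)$. The weights
$\zeta_i(d)$ are positive, so each $Q(s,d)$ has a continuous law on
$(0,\infty)$. Since $Q_{n,m}(s,1/2)=m^{2d-1}Q_{n,m}(s,d)$, Theorem~\ref{Th1}
gives, for each fixed process,
\[
P\big(Q_{n,m}(s,1/2)<q_\alpha\big)\longrightarrow
\begin{cases}
1,&\text{if }-1/2<d<1/2,\\
\alpha,&\text{if }d=1/2,\\
0,&\text{if }1/2<d<3/2.
\end{cases}
\]
These conclusions therefore hold as soon as the innovations have a finite
variance.

\section{Proofs of Lemmas}\label{proofs}

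When $\phi$ is fixed we write $g_N$, $g$ and $\mu$ for $g_{N,\phi}$, $g_\phi$
and $\mu_\phi$. Constants $C$ depend only on $\phi$ and on the process, and $K$
is a positive integer.

\medskip
\noindent{\bf Proof of Lemma \ref{kernel}}
\begin{proof}
Both $g_N$ and $g$ vanish on $(1,\infty)$. It is thus enough to prove
convergence in $L^2[-K,1]$ for every $K$, together with
\begin{equation}\label{tail}
\lim_{K\to\infty}\ \sup_N\int_{-\infty}^{-K}g_N(x)^2\,dx=0 .
\end{equation}

\emph{Convergence on $[-K,1]$.}
Let $\beta(v)=v_+^d$ and $\beta_N(v)=N^{-d}B_{\lfloor Nv\rfloor}$. Both vanish
for $v<0$. For $v>0$, \eqref{B} gives $\beta_N(v)\to\beta(v)$, and the bound
$|B_k|\le C(k+1)^d$ gives $|\beta_N(v)|\le C(v^d+(v+1)^d)$. As $2d>-1$,
dominated convergence shows that $\beta_N\to\beta$ in $L^2[0,K+1]$.

Summation by parts yields, for every integer $u$,
\begin{align*}
\sum_{t=1}^N\phi\big(\tfrac tN\big)b_{t-u}
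&=\phi(1)B_{N-u}-\phi(0)B_{-u}
-\sum_{t=0}^{N-1}\Big(\phi\big(\tfrac{t+1}N\big)-\phi\big(\tfrac tN\big)\Big)B_{t-u}\\
&=\int B_{\lfloor Ny\rfloor-u}\,\mu(dy).
\end{align*}
With $y_N=\lfloor Ny\rfloor/N$, this says that
$g_N(x)=\int\beta_N(y_N-x)\,\mu(dy)$, whereas $g(x)=\int\beta(y-x)\,\mu(dy)$.
Since $0\le y-y_N\le1/N$, Minkowski's integral inequality gives
\[
\|g_N-g\|_{L^2[-K,1]}\le|\mu|([0,1])\Big(\|\beta_N-\beta\|_{L^2[0,K+1]}
+\sup_{0\le\eta\le1/N}\|\beta(\cdot-\eta)-\beta\|_{L^2[0,K+1]}\Big).
\]
The right side tends to zero, because translation is continuous in $L^2$.

\emph{Proof of \eqref{tail}.}
We have
\begin{equation}\label{bound}
|g_N(x)|\le CN^{-\theta}\sum_{k=1}^N|a_{k-\lceil Nx\rceil}| .
\end{equation}
This is clear in the $I(0)$ case. In the $I(1)$ case, use
$\sum_t\phi(t/N)=0$ to replace $b_{t-u}$ in \eqref{linear} by
$b_{t-u}-b_{-u}=\sum_{k=1}^ta_{k-u}$, and note that $N\cdot N^{-d}=N^{-\theta}$.
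For $x\le-K$, every index in \eqref{bound} exceeds $N|x|$. If $\theta\ne0$, then
$|a_j|\le Cj^{\theta-1}$ for $j\geq1$, so $|g_N(x)|\le C|x|^{\theta-1}$ and the
integral in \eqref{tail} is at most $CK^{2\theta-1}$. If $\theta=0$, then
\eqref{bound} gives $\int_\R|g_N|\le C\sum_j|a_j|$ and
$\sup_{x\le-K}|g_N(x)|\le C\sum_{j>K}|a_j|$, so the integral is at most
$C\sum_{j>K}|a_j|$. Both bounds tend to zero as $K\to\infty$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{gram}}
\begin{proof}
The map $\phi\mapsto g_\phi$ is linear, so positive definiteness means that
$\|g_\phi\|>0$ for $\phi\neq0$. For $0<x<1$,
\[
g_\phi(x)=\phi(1)(1-x)^d-\int_x^1(y-x)^d\phi'(y)\,dy .
\]
If $\phi(1)\ne0$, the first term dominates as $x\uparrow1$. If $\phi(1)=0$,
then $\phi'$ is a nonzero trigonometric polynomial, so it has a constant strict
sign on some interval $(1-\eta,1)$. In both cases $g_\phi(x)\neq0$ for all
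$x<1$ close to $1$.

It remains to compute the inner products. For $|\gamma|<1/2$, the function
$k_y(x)=(y-x)_+^\gamma-(-x)_+^\gamma$ is in $L^2(\R)$, and a change of variable
gives $\|k_y-k_z\|^2=v_\gamma|y-z|^{2\gamma+1}$ with $v_\gamma=\|k_1\|^2>0$.
Let $\nu,\nu'$ be finite signed measures on $[0,1]$ of total mass zero, and
integrate the identity
$2\langle k_y,k_z\rangle=\|k_y\|^2+\|k_z\|^2-\|k_y-k_z\|^2$ against
$\nu(dy)\nu'(dz)$. Terms that do not depend on both $y$ and $z$ disappear, and
\begin{equation}\label{polar}
\Big\langle\int(y-\cdot)_+^\gamma\,\nu(dy),\int(z-\cdot)_+^\gamma\,\nu'(dz)\Big\rangle
=-\frac{v_\gamma}2\iint|y-z|^{2\gamma+1}\,\nu(dy)\,\nu'(dz).
\end{equation}

\medskip\noindent
\textbf{Case 1:} $d<1/2$.
Apply \eqref{polar} with $\gamma=d$ to the measures
\[
\mu_{\phi_j}=\delta_1-\delta_0+2\pi j\sin(2\pi jy)\,dy,
\qquad
\mu_{\phi_{s+j}}=-2\pi j\cos(2\pi jy)\,dy,
\]
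and take $\tau=v_d$. After division by $\tau$, the products of the densities
give the double integrals in $\Sigma^{(c)}_{ij}$ and $\Sigma^{(s)}_{ij}$. In
the cosine block, the atoms paired with each other give $1$. The atoms paired
with the density of index $j$ give
\begin{align*}
\pi j\int_0^1\big(y^{2d+1}-(1-y)^{2d+1}\big)\sin(2\pi jy)\,dy
&=2\pi j\int_0^1y^{2d+1}\sin(2\pi jy)\,dy\\
&=(2d+1)\int_0^1y^{2d}\cos(2\pi jy)\,dy-1,
\end{align*}
and likewise for $i$. These three contributions add up to $-A_{ij}$.

\medskip\noindent
\textbf{Case 2:} $d>1/2$.
For any $d>0$, integration by parts in \eqref{g} gives
\begin{equation}\label{gpos}
g_\phi(x)=d\int_0^1(y-x)_+^{d-1}\phi(y)\,dy .
\end{equation}
Apply \eqref{polar} with $\gamma=d-1$ to the measures $\phi_i(y)\,dy$. This
gives the stated entries, with $\tau=d^2v_{d-1}/2$.

\medskip\noindent
\textbf{Case 3:} $d=1/2$.
For distinct $y,z\in[0,1]$ and $R>0$,
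\[
\int_{-R}^{\min(y,z)}\frac{dx}{\sqrt{(y-x)(z-x)}}
=2\log\big(\sqrt{R+y}+\sqrt{R+z}\big)-\log|y-z| .
\]
As $R\to\infty$, the first term on the right is $\log(4R)+O(1/R)$, uniformly in
$y$ and $z$. Integrate against $\phi_i(y)\phi_j(z)\,dy\,dz$, which removes the
constant $\log(4R)$, and let $R\to\infty$. By \eqref{gpos} and Fubini's theorem
we get the stated entries, with $\tau=1/4$.

\medskip
In each case the inner product is the integral of a function of $|y-z|$ against
a product of two measures. If one comes from a cosine and the other from a
sine, the reflection $y\mapsto1-y$ preserves one of them and changes the sign
of the other. The off-diagonal blocks are therefore zero.
\end{proof}

\noindent{\bf Proof of Lemma \ref{clt}}
\begin{proof}
Let $w_{N,u}=N^{-1/2}g_N(u/N)$ be the coefficients in \eqref{linear}. The
function $g_N$ is constant on $J_u=((u-1)/N,u/N]$, so
$|w_{N,u}|=\|g_N\one_{J_u}\|$. By Lemma~\ref{kernel},
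\[
\sum_uw_{N,u}^2=\|g_N\|^2\to\|g\|^2,
\qquad
w_N^*:=\sup_u|w_{N,u}|\le\|g_N-g\|+\sup_u\|g\one_{J_u}\|\to0 .
\]
Hence, for every $\eta>0$,
\[
\sum_u\E\big[w_{N,u}^2\epsilon_u^2\,\one_{\{|w_{N,u}\epsilon_u|>\eta\}}\big]
\le\|g_N\|^2\,\E\big[\epsilon_0^2\,\one_{\{w_N^*|\epsilon_0|>\eta\}}\big]\to0 .
\]
This is Lindeberg's condition. To make the sum in \eqref{linear} finite, discard
a tail of variance at most $1/N$; Lindeberg's theorem then gives the result.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lln}}
\begin{proof}
Write $Z_h=Z_{\ell,h}(\phi)$, fix $K$, and put
\[
\widetilde Z_h=\sum_{-K\ell<u\le\ell}w_{\ell,u}\,\epsilon_{(h-1)\ell+u},
\qquad
\xi_h=\min(\widetilde Z_h^2,K).
\]
The pairs $(Z_h,\xi_h)$ are identically distributed. The $\xi_h$ lie in
$[0,K]$, and $\xi_h,\xi_{h'}$ are independent when $|h-h'|>K$. So their average
has variance at most $(2K+1)K^2/m$, and
\begin{equation}\label{approx}
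\E\Big|\frac1m\sum_{h=1}^mZ_h^2-\E Z_1^2\Big|
\le2\,\E|Z_1^2-\xi_1|+K\sqrt{\frac{2K+1}m}.
\end{equation}
The map $v\mapsto\min(v,K)$ is $1$-Lipschitz, and the Cauchy--Schwarz
inequality applies to
$Z_1^2-\widetilde Z_1^2=(Z_1+\widetilde Z_1)(Z_1-\widetilde Z_1)$. Thus
\[
\E|Z_1^2-\xi_1|\le\|g_\ell\|^2-\E\min(Z_1^2,K)
+2\,\|g_\ell\|\,\|g_\ell\one_{(-\infty,-K]}\| .
\]
By Lemmas \ref{kernel} and \ref{clt}, as $\ell\to\infty$ the right side tends to
\[
\rho_K=\E G^2-\E\min(G^2,K)+2\,\|g\|\,\|g\one_{(-\infty,-K]}\|,
\qquad G\sim\mathcal N(0,\|g\|^2).
\]
The upper limit of the left side of \eqref{approx} as $m,\ell\to\infty$ is
therefore at most $2\rho_K$, and $\rho_K\to0$ as $K\to\infty$. Since
$\E Z_1^2=\|g_\ell\|^2\to\|g\|^2$, the lemma follows.
\end{proof}

\begin{rem}\label{gap}
It is necessary to keep the innovations of many past epochs. The proof of
Lemma~4 in \citet{OP25} asserts, for $1/2\le d<3/2$ and $\phi$ a cosine, that
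$\sum_{u\le0}w_{\ell,u}^2\to0$. By Lemma~\ref{kernel} the limit is
$\int_{-\infty}^0g^2$. For $\phi=\cos(2\pi j\,\cdot)$ and $x<0$, two
integrations by parts in \eqref{gpos} give
\[
g(x)=\frac{d(d-1)(d-2)}{(2\pi j)^2}\int_0^1(y-x)^{d-3}\big(1-\cos(2\pi jy)\big)\,dy,
\]
so the limit is positive unless $d=1$. The proof above uses only that
$\int_{-\infty}^{-K}g^2\to0$ as $K\to\infty$.
\end{rem}

\end{document}
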